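# Second-Order Laws of Large Numbers for Random Linear Programs with Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laws of large numbers for random linear programs say that the effect of errors in the matrix on the optimal value tends to zero. We compute the leading term of this effect. Consider a convex–concave minimax problem over compact convex subsets of Euclidean unit balls, whose $m\times n$ matrix carries centered Gaussian errors with an arbitrary covariance matrix of norm $v^2$. Such errors can move the value by an amount of order $v(m+n)^{1/2}$. We prove that the expected value is within $3v(m+n)^{1/3}$ of a deterministic equivalent, described by a nonlinear form of the matrix Dyson equation. This gives a counterpart of the convex Gaussian min–max theorem for covariances with no product structure. For Prékopa's program with comparable dimensions, bounded means, spread-out optimal solutions and nondegenerate Gaussian errors with bounded $v$, it determines the optimum almost surely up to $O(n^{-2/3})$, below the scale $n^{-1/2}$ of the effect. For comparable dimensions and coordinatewise bounds on the primal and dual variables, the same equivalent holds for every stationary negatively associated array of errors with finite variance.

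**Keywords:** Random linear programs; Laws of large numbers; Gaussian min–max theorem; Matrix Dyson equation; Negatively associated random variables

## 1. Introduction

The coefficients of a large linear program are seldom exact, and their errors are often correlated. An optimal solution adapts itself to the errors, so errors of mean zero can shift the optimum systematically. We ask how this shift depends on the program and on the correlations.

The classical model is

$$\mu=\max\{x_1+\cdots+x_n:\ Ax\le \mathbf 1,\ x\ge0\},\qquad A=A^{(0)}+\Xi, \tag{1}$$

where $A^{(0)}$ is a fixed $m\times n$ matrix and $\Xi=(\xi_{ik})$ has mean zero. Let $\mu^{(0)}$ be the optimum for $\Xi=0$, and let $m,n\to\infty$ with

$$0<\alpha\le m/n\le\beta<\infty. \tag{2}$$

Prékopa [18] proved that $\mu-\mu^{(0)}\to0$ for independent errors, under moment conditions, when $\mu^{(0)}$ is bounded and the mean program and its dual have spread-out optimal solutions. Fakoor and Zare [12], whose paper is our starting point, allowed the following dependence within each row and each column.

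**Definition** ([15]). A family of random variables is *negatively associated* (NA) if coordinatewise nondecreasing functions of two disjoint finite subfamilies have nonpositive covariance, whenever it exists.

Both papers insert the solution of the mean program into the random program. This bounds the shift but cannot identify it. The shift is delicate even for a constant positive mean and independent standard normal errors. By results of Cosson and Massoulié [11], it then has order $n^{-1/2}$ for $m=2n$, and order $n^{-1}$ for $m=n$.

We work with a more general problem. Let $P\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty compact convex sets. Let $\psi$ be continuous on $P\times Q$, convex in $x$ and concave in $y$. Put

$$V=V(\Xi)=\min_{x\in P}\max_{y\in Q}\{\psi(x,y)+y^T\Xi x\}. \tag{3}$$

If $P,Q$ are the probability simplices $\Delta_n,\Delta_m$ and $\psi=y^TA^{(0)}x$, then $V$ is the value $\operatorname{val}(A)$ of the matrix game $A$, and $\mu=1/V$ whenever $V>0$. Boxes $P,Q$ give linear programs with bounded variables and linear penalties for violated constraints.

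**Definition.** Let $\Xi_1,\Xi_2,\dots$ be independent centered Gaussian matrices with the same covariances as $\Xi$. They are defined on a probability space $\Omega$ that has separable $L^2$ and carries a further independent sequence of standard normal variables. Let $(\varphi_j)$ be an orthonormal basis of $L^2(\Omega)$. For random vectors $X,Y$ on $\Omega$ put

$$g(X)=\sum_j\Xi_j\,E[\varphi_jX],\qquad h(Y)=\sum_j\Xi_j^T\,E[\varphi_jY]. \tag{4}$$

The *deterministic equivalent* of (3) is

$$\nu=\inf_X\sup_Y E\big[\psi(X,Y)+Y^Tg(X)+X^Th(Y)\big], \tag{5}$$

where $X$ takes values in $P$ and $Y$ in $Q$.

The vectors $g(X)$ and $h(Y)$ are Gaussian whatever $X$ and $Y$ are. Thus (5) replaces the errors in the matrix by errors in the right-hand side and in the costs, with covariances set by the second moments of the solution. Lemma 2 reduces (5) to equations for two matrices of order $m+n$, and shows that $\nu$ does not depend on $\Omega$ or on the basis.

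Our main result, Theorem 1, bounds $|EV-\nu|$ for Gaussian errors with any covariance. The bound does not depend on $\psi$, and it depends on $P,Q$ only through their radii. Theorem 2 applies it to (1), for bounded means and nondegenerate Gaussian errors under Prékopa's conditions. Theorem 3 treats jointly NA errors that satisfy a condition on small covariances, which holds for all stationary NA arrays of finite variance. That theorem needs coordinatewise bounds on $P$ and $Q$, so (1) itself is treated only for Gaussian errors.

The closest earlier result is the convex Gaussian min–max theorem [13, 21] for i.i.d. entries. It has been extended to independent blocks [2] and to covariances that are sums of Kronecker products of positive semidefinite matrices [17]. These results need a product structure, and they lead to an auxiliary random problem that is then analysed case by case. Optimal values of linear programs with centered independent entries are found in [3, 20]. Universality of minimax values for independent entries is proved in [14], and iterative algorithms with a variance profile are analysed in [5]. For general covariances, deterministic equivalents are known for spectra and resolvents [1, 4]. We know of none for general constrained problems such as (3).

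Several ideas in the proofs come from elsewhere. The interpolation is modelled on the comparison with a free model in [4], and its self-consistent parameters are in the spirit of [6]. Hilbert space formulations of state equations have been used for i.i.d. matrices, for instance in [10]. The iteration in Lemma 2 is related to Bolthausen's [7]. Lemma 4 combines Newman's covariance inequality (see [9]) with Stein's local method as in [19]. Lemma 5 samples strategies as in [16].

Section 1.1 contains the lemmas. The theorems are stated and proved in Section 2.

### 1.1. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The letters $C,c$ denote positive constants that may change from line to line. Put $d=m+n$. Let $v^2$ be the largest eigenvalue of the covariance matrix of the $mn$ errors, and let

$$\sigma^2=\max\{\|E\,\Xi^T\Xi\|,\ \|E\,\Xi\Xi^T\|\}\le dv^2 .$$

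We use Gaussian integration by parts and the Gaussian Poincaré inequality $\operatorname{Var}f\le E|\nabla f|^2$. We also use Gaussian concentration [8]: if $\Xi$ is Gaussian and $f$ is $\ell$-Lipschitz for $\|\cdot\|_{HS}$, then

$$\Pr\big(|f(\Xi)-Ef(\Xi)|>\tau\ell v\big)\le2e^{-\tau^2/2}. \tag{6}$$

Call a function $\mathcal L(x,y)$ on a product of convex subsets of Hilbert spaces *$\varepsilon$-strong* if $\mathcal L-\frac\varepsilon2(|x|^2-|y|^2)$ is convex–concave. Suppose that such an $\mathcal L$ has saddle point $(x,y)$ and value $a$, and that $\mathcal L+\mathcal D$ has saddle point $(x',y')$ and value $a'$. Evaluating both functions at $(x',y)$ and $(x,y')$ gives

$$\mathcal D(x',y)+\tfrac\varepsilon2|x-x'|^2\ \le\ a'-a\ \le\ \mathcal D(x,y')-\tfrac\varepsilon2|y-y'|^2. \tag{7}$$

In particular, the squared distance between the two saddle points is at most $4\sup|\mathcal D|/\varepsilon$.

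Write $z=(x,y)\in\mathbb R^d$. For an $m\times n$ matrix $B$ and a $d\times d$ matrix $M$ put

$$\hat B=\begin{pmatrix}0&B^T\\B&0\end{pmatrix},\qquad J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},\qquad S(M)=E[\hat\Xi M\hat\Xi].$$

Thus $S$ is a deterministic linear map, and $y^TBx=\frac12z^T\hat Bz$. Let $\mathcal M$ be the cone of symmetric matrices $H$ with $w^TJHw\ge0$ for all $w$. Equivalently, $z^THz$ is convex–concave. Since $J\hat B=-\hat BJ$, we have $w^TJ\hat Bw=0$, so $\hat B\in\mathcal M$. Moreover,

$$\operatorname{tr}(M\,S(M'))=\operatorname{tr}(S(M)M'),\qquad S(JM)=-JS(M),\qquad S(-\mathcal M)\subset\mathcal M. \tag{8}$$

The last relation follows from $w^TJS(M)w=-E[(\hat\Xi w)^TJM(\hat\Xi w)]$.

In Lemmas 1–3 the sets $P,Q$ lie in the unit balls. Fix $\varepsilon>0$ and put $\psi_\varepsilon=\psi+\frac\varepsilon2z^TJz$, so that $|\psi_\varepsilon-\psi|\le\varepsilon/2$. For $u\in\mathbb R^d$ and $H\in\mathcal M$, the function

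$$\psi_\varepsilon(z)+u^Tz+\tfrac12z^THz$$

has a unique saddle point $z(u,H)$ on $P\times Q$. Denote its value by $F(u,H)$.

**Lemma 1.** (i) If $H,H+D\in\mathcal M$ and $z'=z(u,H+D)$, then

$$z'=z(u+Dz',H),\qquad F(u,H+D)=F(u+Dz',H)-\tfrac12z'^TDz'. \tag{9}$$

(ii) If $w=z(u,H)-z(u',H)$, then

$$\varepsilon|w|^2+w^TJHw\le-w^TJ(u-u'). \tag{10}$$

(iii) The map $z$ is Lipschitz in $(u,H)$, and $\nabla_uF=z$. For each $H$, the Jacobian $R(u,H)=\nabla_uz(u,H)$ exists for almost every $u$. Where it exists, $R\in-\mathcal M$, $\|R\|\le1/\varepsilon$, and the differential of $z$ in $(u,H)$ is $R\,(du+dH\,z)$.

**Proof of Lemma 1.** A point minimizes the sum of a convex function and a differentiable convex function on a convex set if and only if it does so after the second function is replaced by its tangent at that point. Hence $z=z(u,H)$ if and only if $z=z(u+Hz,0)$. This gives the first identity in (9), and substitution gives the second.

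For $H=0$, write $z=z(u,0)$ and $z'=z(u',0)$. Strong convexity and concavity give

$$\psi_\varepsilon(x',y)-\psi_\varepsilon(x,y')+u^TJ(z'-z)\ge\tfrac\varepsilon2|z-z'|^2.$$

Adding the same inequality with the roles exchanged proves (10) for $H=0$. The general case follows on replacing $u,u'$ by $u+Hz,\ u'+Hz'$.

By (10), $z$ is $1/\varepsilon$-Lipschitz in $u$, and by (9) it is Lipschitz in $H$. Now (7) gives $\nabla_uF=z$. The Jacobian exists almost everywhere by Rademacher's theorem, and it is symmetric because it is a Hessian. Differentiating (10) shows $R\in-\mathcal M$. The formula for the differential follows from (9) and the continuity of $z$. ∎

For $Z=(X,Y)\in L^2(\Omega;\mathbb R^d)$ put

$$U(Z)=(h(Y),g(X))=\sum_j\hat\Xi_jE[\varphi_jZ].$$

The map $U$ is linear, and the vectors $U(Z)$ are jointly Gaussian and centered. Parseval's identity gives

$$E[U(Z)U(Z')^T]=S(E[ZZ'^T]),\qquad E|U(Z)|^2\le\sigma^2E|Z|^2. \tag{11}$$

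Let $\Xi$ now be Gaussian. Realize $\Xi$ and a standard normal vector $\zeta\in\mathbb R^d$ on $\Omega$, independently of each other and of $(\Xi_j)$. For $\eta>0$, $0\le t\le1$ and $s=\sqrt{1-t}$, define on $L^2(\Omega;P)\times L^2(\Omega;Q)$ the function

$$\mathcal L_t(Z)=E\big[\psi_\varepsilon(Z)+\eta\zeta^TZ+\sqrt t\,Y^T\Xi X+s\,Z^TU(Z)\big]. \tag{12}$$

The last two terms are bilinear in $(X,Y)$, so $\mathcal L_t$ is $\varepsilon$-strong. This family joins a regularized form of (5), at $t=0$, to a regularized form of (3), at $t=1$.

**Lemma 2.** There are a positive semidefinite matrix $\Sigma$ and a matrix $\chi\in-\mathcal M$ such that

$$\Sigma=E[ZZ^T],\qquad\chi=E[R]. \tag{13}$$

Here $Z$ and $R$ are the values of $z(\cdot,\cdot)$ and $R(\cdot,\cdot)$ at

$$\big(\eta\zeta+su,\ \sqrt t\,\hat\Xi+s^2S(\chi)\big),$$

and $u\sim N(0,S(\Sigma))$ is independent of $(\zeta,\Xi)$. For every such solution, $u$ can be realized on $\Omega$ so that $u=U(Z)$. Then $Z$ is the saddle point of $\mathcal L_t$, and

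$$E[Z^TU(Z)]=s\operatorname{tr}(\chi S(\Sigma)). \tag{14}$$

**Proof of Lemma 2.** By (8) and Lemma 1, the right-hand sides of (13) map the compact convex set

$$\{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le2\}\times\{\chi\in-\mathcal M,\ \|\chi\|\le1/\varepsilon\}$$

into itself. This map is continuous, because $z$ is bounded and continuous and $E[R]=\eta^{-1}E[Z\zeta^T]$. Brouwer's theorem gives a solution.

Fix a solution and put $\Lambda=s^2S(\chi)\in\mathcal M$. The set

$$\mathcal Z=\{Z\in L^2(\Omega;\mathbb R^d):E[ZZ^T]=\Sigma\}$$

is nonempty and closed. For $Z\in\mathcal Z$ define

$$TZ=z\big(\eta\zeta+sU(Z),\ \sqrt t\,\hat\Xi+\Lambda\big).$$

The vector $U(Z)$ has law $N(0,S(\Sigma))$. It is independent of $(\zeta,\Xi)$, since its coefficients $E[\varphi_jZ]$ are not random. Hence $T$ maps $\mathcal Z$ into itself. After averaging over $(\zeta,\Xi)$, the vector $TZ$ is a smooth function of $U(Z)$ whose Jacobian has mean $s\chi$. Integration by parts and (11) therefore give

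$$E[(TZ)\,U(Z')^T]=s\chi\,S(E[ZZ'^T])\qquad(Z\in\mathcal Z,\ Z'\in L^2). \tag{15}$$

We show that $T$ is a contraction. Put $\mathcal Q(W)=E[W^TJ\Lambda W]$, so that $0\le\mathcal Q(W)\le\|\Lambda\|E|W|^2$. For $Z_1,Z_2\in\mathcal Z$ let $W=Z_1-Z_2$ and $W'=TZ_1-TZ_2$. By (10), (15) and (8),

$$\varepsilon E|W'|^2+\mathcal Q(W')\le-sE[W'^TJU(W)]=-s^2\operatorname{tr}\big(J\chi\,S(E[WW^T])\big)=\mathcal Q(W).$$

The right-hand side is at most $\frac{\|\Lambda\|}{\|\Lambda\|+\varepsilon}\big(\varepsilon E|W|^2+\mathcal Q(W)\big)$. So $T$ is a strict contraction in a norm equivalent to that of $L^2$, and it has a fixed point $Z=(X,Y)$.

For this fixed point, (15) gives (14). It also gives $sE[Z^TU(Z')]=E[Z'^T\Lambda Z]$ for every $Z'$. Hence the $L^2$ gradient at $Z$ of the bilinear term $sE[Z^TU(Z)]$ is $sU(Z)+\Lambda Z$. When only one of $X,Y$ is changed, that term agrees with its linearization. On the other hand, (9) gives

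$$Z=z\big(\eta\zeta+sU(Z)+\Lambda Z,\ \sqrt t\,\hat\Xi\big)\quad a.s.$$

Taking expectations in the corresponding pointwise saddle inequalities, we obtain $\mathcal L_t(X,Y')\le\mathcal L_t(X,Y)\le\mathcal L_t(X',Y)$ for all $X',Y'$. ∎

The function $\mathcal L_0$ differs from the function in (5) by at most $\varepsilon/2+\eta\sqrt{2d}$. So every solution of (13) with $t=0$ satisfies

$$\big|\nu-E\psi(Z)-\operatorname{tr}(\chi S(\Sigma))\big|\le\varepsilon+2\eta\sqrt{2d}. \tag{16}$$

Since $\varepsilon$ and $\eta$ are arbitrary, $\nu$ depends only on $P,Q,\psi$ and $S$. No random matrix occurs in (13) when $t=0$. If the constraints were absent and $\psi_\varepsilon$ were quadratic with Hessian $H_0$, the second equation would read $\chi=-(H_0+S(\chi))^{-1}$, which is the matrix Dyson equation [1].

The next two lemmas are needed only for non-Gaussian errors.

**Lemma 3.** Suppose that all coordinates of all points of $P\times Q$ are at most $\ell$ in absolute value. Put $G(B)=EF(\eta\zeta,\hat B)$. If $\sum_{i,k}|D_{ik}|\le1$, then the first three distributional derivatives of $t\mapsto G(B+tD)$ are bounded respectively by

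$$\ell^2,\qquad\frac{C\ell^2}\varepsilon,\qquad\frac{C\ell^2}\varepsilon\Big(\frac\ell\eta+\frac1\varepsilon\Big),$$

where $C$ is absolute.

**Proof of Lemma 3.** The claim is local and $B$ is arbitrary, so we may take $|t|<\varepsilon/2$. Let $F_0=F(\cdot,\hat B)$. By (9),

$$F(u,\hat B+t\hat D)=F_0(u+t\hat Dz)-\tfrac t2z^T\hat Dz,\qquad z=\nabla F_0(u+t\hat Dz). \tag{17}$$

Since $\|\hat D\|\le1$, the second equation determines $z$ by contraction.

Replace $F_0$ in (17) by a mollification. Its gradient still lies in $P\times Q$, its Hessian still has norm at most $1/\varepsilon$, and its higher derivatives are bounded. The functions $f(u,t)$ defined by the right-hand side of (17) converge uniformly as the mollification is removed. It is therefore enough to prove the bounds for $Ef(\eta\zeta,t)$.

Now $z$ is smooth in $(u,t)$. Put $R=\nabla_uz$ and $w=\hat Dz$. Then $\|R\|\le2/\varepsilon$ and $|w|\le2\ell$. Differentiating (17) gives

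$$\partial_tz=Rw,\qquad\partial_tf=\tfrac12z^Tw,\qquad\partial_t^2f=w^TRw=:q .$$

This proves the first two bounds.

The operator $\partial_t-w\cdot\nabla_u$ annihilates $z$, and hence $w$. Differentiating $\partial_tz=Rw$ in $u$ shows that it sends $R$ to $R\hat DR$. Consequently

$$\partial_tq=w\cdot\nabla_uq+w^TR\hat DRw.$$

The last term is at most $C\ell^2/\varepsilon^2$ in absolute value. For $u=\eta\zeta$, integration by parts gives

$$E[w\cdot\nabla_uq]=E\big[q\,\big(\eta^{-1}w^T\zeta-\operatorname{tr}(\hat DR)\big)\big].$$

Here $|\operatorname{tr}(\hat DR)|\le4/\varepsilon$ and $|w^T\zeta|\le\ell\sum_{i,k}|D_{ik}|(|\zeta_k|+|\zeta_{n+i}|)$. The third bound follows. ∎

Let $\xi_1,\dots,\xi_N$ be NA with finite covariances $c_{ab}$. Then $c_{ab}\le0$ for $a\ne b$. Since $\operatorname{Var}\sum_a|w_a|\xi_a\ge0$, we have

$$\sum_{a,b}|c_{ab}||w_a||w_b|\le2\sum_ac_{aa}w_a^2 . \tag{18}$$

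In particular, NA errors satisfy $v^2\le2\max E\xi_{ik}^2$. Next, let $f,f'$ be functions of disjoint sets of these variables, with coordinatewise Lipschitz constants $\ell_a,\ell'_b$. Newman's inequality states that

$$|\operatorname{Cov}(f,f')|\le\sum_{a,b}\ell_a\ell'_b|c_{ab}|. \tag{19}$$

It follows by applying the definition of NA to the nondecreasing functions $\sum\ell_a\xi_a\pm f$ and $\sum\ell'_b\xi_b\pm f'$, and adding.

**Lemma 4.** Along a sequence $N\to\infty$, let $\xi=\xi^{(N)}$ be centered NA vectors in $\mathbb R^N$. Suppose that the squares of all their coordinates are uniformly integrable, and that

$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \frac1N\sum_{a,b:\ |c_{ab}|\le\delta}|c_{ab}|=0. \tag{20}$$

Let $\xi'$ be centered Gaussian with the same covariances. Let $\Phi=\Phi_N$ be smooth, with second partial derivatives bounded by $M_2=O(1/N)$ and third partial derivatives bounded by $M_3=o(1/N)$. Then $E\Phi(\xi)-E\Phi(\xi')\to0$.

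**Proof of Lemma 4.** Fix $\delta>0$ and put $I_a=\{a\}\cup\{b:|c_{ab}|>\delta\}$. Note that $b\in I_a$ if and only if $a\in I_b$. By (18), the covariance matrix has bounded norm and $\sum_{a,b}|c_{ab}|\le CN$. Hence $\sum_bc_{ab}^2\le C$ and $|I_a|\le C_\delta$.

Take $\xi'$ independent of $\xi$, and put $W=\sqrt t\,\xi+\sqrt{1-t}\,\xi'$. With subscripts denoting partial derivatives,

$$2\frac d{dt}E\Phi(W)=\sum_a\Big(t^{-1/2}E[\xi_a\Phi_a(W)]-\sum_bc_{ab}E\Phi_{ab}(W)\Big). \tag{21}$$

Obtain $W^a$ from $W$ by replacing $\xi_b$ by $0$ for all $b\in I_a$, and put $T_a=\sum_{b\in I_a}|\xi_b|$. By Taylor's formula, $t^{-1/2}E[\xi_a\Phi_a(W)]$ differs from

$$t^{-1/2}E[\xi_a\Phi_a(W^a)]+\sum_{b\in I_a}E[\xi_a\xi_b\Phi_{ab}(W^a)] \tag{22}$$

by at most $E[T_a^2\min(2M_2,M_3T_a)]$. This is $o(1/N)$ uniformly in $a$ and $t$, by uniform integrability.

By (19), applied conditionally on $\xi'$, the first term of (22) is at most $M_2\sum_{b\notin I_a}|c_{ab}|$ in absolute value. For the other terms, let $\bar\xi_a$ be $\xi_a$ clipped to $[-K,K]$. Applying (19) to $\bar\xi_a\bar\xi_b$ gives

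$$\sum_a\sum_{b\in I_a}\big|\operatorname{Cov}(\xi_a\xi_b,\Phi_{ab}(W^a))\big|\le C_\delta N\Big(KM_3+M_2\max_{a,b}E|\xi_a\xi_b-\bar\xi_a\bar\xi_b|\Big).$$

This tends to zero when first $N\to\infty$ and then $K\to\infty$. So each remaining term of (22) may be replaced by $c_{ab}E\Phi_{ab}(W^a)$. Replacing $W^a$ by $W$ in these terms costs at most $C_\delta NM_3$ in total.

Therefore the absolute value of (21) is at most $2M_2\sum_a\sum_{b\notin I_a}|c_{ab}|+o(1)$, uniformly in $t$. Integrate in $t$ and use (20). ∎

The last lemma shows that the optimal solutions of (1) stay spread out when the errors are added.

**Lemma 5.** Assume (2) and the following conditions, with a constant $L$.

(i) All entries of $A^{(0)}$ are at most $L$ in absolute value.

(ii) The matrix $\Xi$ is centered Gaussian with $v\le L$. The covariance matrix of each row and of each column has smallest eigenvalue at least $L^{-2}$.

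(iii) The game $A^{(0)}$ has optimal strategies $\lambda\in\Delta_n$ and $\gamma\in\Delta_m$ with all $\lambda_k\le L/n$ and all $\gamma_i\le L/m$.

Then, with probability at least $1-Ce^{-cn}$, all optimal strategies $x,y$ of $A$ satisfy

$$|x|+|y|+|\operatorname{val}(A)-\operatorname{val}(A^{(0)})|\le\kappa_0/\sqrt n .$$

The constants $C,c,\kappa_0$ depend only on $\alpha,\beta,L$.

**Proof of Lemma 5.** We may assume that $n$ is large. For $y\in\Delta_m$ put

$$f(y)=\sum_k\lambda_k\big(\operatorname{val}(A^{(0)})-(A^Ty)_k\big)_+ .$$

For fixed $y$, the variables in parentheses are Gaussian with standard deviations at least $|y|/L$. The $\lambda$-average of their means is $\operatorname{val}(A^{(0)})-y^TA^{(0)}\lambda\ge0$. The expected positive part of a normal variable is increasing in the variance, and convex and increasing in the mean. Hence $Ef(y)\ge2c_0|y|$, where $2c_0=1/(L\sqrt{2\pi})$. Also $f(y)$ is $|y||\lambda|$-Lipschitz in $\Xi$, and $|\lambda|^2\le L/n$. By (6),

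$$\Pr\big(f(y)<c_0|y|\big)\le2e^{-c_1n}.$$

Take $N=\lceil\delta n\rceil$, with $\delta>0$ so small that $\binom{m+N}N\le e^{c_1n/2}$. Outside an event of probability $Ce^{-cn}$, we then have $f(\bar y)\ge c_0|\bar y|$ for all $\bar y\in\Delta_m$ whose coordinates are multiples of $1/N$. By (6), we may also assume that all rows and columns of $A$ have norm at most $C\sqrt n$, and that $|\Xi\lambda|+|\Xi^T\gamma|\le C$.

Fix such a matrix and any $y\in\Delta_m$. Let $\bar y$ be the empirical distribution of $N$ independent draws from $y$, and let $E'$ denote expectation over the draws. Then

$$E'|f(\bar y)-f(y)|\le\Big(\frac1N\sum_{i,k}y_i\lambda_kA_{ik}^2\Big)^{1/2}\le\frac C{\sqrt n},\qquad E'|\bar y|\ge|y|.$$

Thus $f(y)\ge c_0|y|-C/\sqrt n$ for every $y\in\Delta_m$.

Put $b=\operatorname{val}(A)-\operatorname{val}(A^{(0)})$. An optimal $y$ has $f(y)\le(-b)_+$. Applying the same argument to $-A^T$, we find that optimal strategies satisfy

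$$|y|\le C\big((-b)_++n^{-1/2}\big),\qquad|x|\le C\big(b_++n^{-1/2}\big).$$

If $b\ge0$, then $|y|\le C/\sqrt n$. Since $\operatorname{val}(A)\le y^TA\lambda$, we get $b\le y^T\Xi\lambda\le C/\sqrt n$, and hence $|x|\le C/\sqrt n$. The case $b\le0$ is symmetric. ∎

## 2. Results

**Theorem 1.** Let $\Xi$ be a centered Gaussian matrix with arbitrary covariances. Let $P,Q$ be compact convex sets contained in the balls of radii $r_P,r_Q$ about the origin, and let $\psi$ be continuous and convex–concave. Put

$$\theta=\big(\sqrt d\,v^2\sigma\big)^{1/3}\le v\,d^{1/3}.$$

Then

$$|EV-\nu|\le3r_Pr_Q\,\theta. \tag{23}$$

Moreover, for every $\tau>0$,

$$\Pr\big(|V-\nu|>r_Pr_Q(3\theta+\tau v)\big)\le2e^{-\tau^2/2}. \tag{24}$$

**Proof of Theorem 1.** Rescaling $x$, $y$ and $\psi$ affects (3) and (5) in the same way, so we may take $r_P=r_Q=1$. We may also assume $\theta>0$. Since $V$ is 1-Lipschitz in $\Xi$, (24) follows from (23) and (6).

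Let $\nu_t$ be the value of $\mathcal L_t$. It is continuous on $[0,1]$, and $\nu_1=EF(\eta\zeta,\hat\Xi)$. Therefore

$$|\nu_0-\nu|+|\nu_1-EV|\le\varepsilon+2\eta\sqrt{2d}. \tag{25}$$

The functions $E[Y^T\Xi X]$ and $E[Z^TU(Z)]$ are bounded and continuous on $L^2(\Omega;P\times Q)$. By (7), the saddle point of $\mathcal L_t$ is continuous in $t$. Applying (7) again, we get for $0<t<1$

$$\nu_t'=\frac1{2\sqrt t}E[Y^T\Xi X]-\frac1{2s}E[Z^TU(Z)],$$

where $Z=(X,Y)$ is the saddle point at time $t$.

Represent $Z$ as in Lemma 2. Write $\Xi=\sum_l\omega_lB_l$ and $u=S(\Sigma)^{1/2}\omega'$, where the $B_l$ are deterministic and $(\zeta,\omega',\omega)$ is a standard normal vector. By Lemma 1, $\partial Z/\partial\omega_l=\sqrt t\,R\hat B_lZ$ almost surely. Integration by parts gives

$$E[Y^T\Xi X]=\frac12\sum_lE[\omega_lZ^T\hat B_lZ]=\sqrt t\sum_lE[(\hat B_lZ)^TR\hat B_lZ]=\sqrt t\,E\operatorname{tr}\big(R\,S(ZZ^T)\big).$$

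Together with (13) and (14), this yields the identity on which the proof rests:

$$\nu_t'=\tfrac12E\operatorname{tr}\Big(R\,\big[S(ZZ^T)-ES(ZZ^T)\big]\Big). \tag{26}$$

We have no control on the fluctuations of $R$, but $\|R\|_{HS}\le\sqrt d/\varepsilon$. It is therefore enough to show that $S(ZZ^T)$ concentrates. This needs two estimates for a fixed $z=(x,y)\in P\times Q$.

First, for $w=(w_1,w_2)\in\mathbb R^n\times\mathbb R^m$,

$$w^TS(zz^T)w=E\big(y^T\Xi w_1+w_2^T\Xi x\big)^2\le v^2(|w_1|+|w_2|)^2\le2v^2|w|^2. \tag{27}$$

Second, every square integrable variable $\rho$ satisfies $\sum_{i,k}(E[\rho\,\xi_{ik}])^2\le v^2E\rho^2$, by the Cauchy–Schwarz inequality and the definition of $v$. The $(j,b)$ entry of $S(ze_a^T)$ is $E[(\hat\Xi z)_j\hat\Xi_{ab}]$, and each error occurs twice in $\hat\Xi$. Summing first over $a,b$ and then over $j$, we obtain

$$\sum_{a=1}^d\|S(ze_a^T)\|_{HS}^2\le2v^2E|\hat\Xi z|^2\le4v^2\sigma^2. \tag{28}$$

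Let $K$ be the Jacobian of $Z$ with respect to $(\zeta,\omega',\omega)$. By Lemma 1,

$$KK^T=R\big(\eta^2I+s^2S(\Sigma)+t\,S(ZZ^T)\big)R .$$

Thus (27) gives $\|K\|^2\le(\eta^2+2v^2)/\varepsilon^2$. The differential of $z\mapsto S(zz^T)$ is $w\mapsto S(zw^T)+S(zw^T)^T$. By (28), this linear map has squared Hilbert–Schmidt norm at most $16v^2\sigma^2$. The Poincaré inequality, summed over the entries, now gives

$$E\|S(ZZ^T)-ES(ZZ^T)\|_{HS}^2\le16v^2\sigma^2(\eta^2+2v^2)/\varepsilon^2 .$$

Substituting in (26),

$$|\nu_t'|\le2\sqrt d\,v\sigma\sqrt{\eta^2+2v^2}\,/\varepsilon^2. \tag{29}$$

Integrate in $t$, use (25), and let $\eta\to0$. This gives

$$|EV-\nu|\le\varepsilon+2\sqrt2\,\theta^3/\varepsilon^2 .$$

The choice $\varepsilon=2\theta$ proves (23). ∎

By (11), the last two terms of (5) contribute at most $2r_Pr_Q\sigma$. The error in (23) is of smaller order than this scale when $\sigma^2/v^2$ is much larger than $\sqrt d$. The following example shows that this threshold cannot be lowered, and that (23) is attained up to a constant factor.

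**Example.** Let $n\ge4$ and $m=n^2+1$. Divide the rows into a row numbered $0$ and blocks $I_1,\dots,I_n$ of size $n$. Let $\xi_{0k}$ and $\xi_{ik}$, $i\in I_k$, be independent standard normal variables, and let all other errors vanish. Take

$$\psi=0,\qquad P=[0,n^{-1/2}]^n,\qquad Q=\{1\}\times[-1/n,1/n]^{n^2}.$$

Then $v=1$, $\sigma^2=n+1\sim\sqrt d$, $r_Pr_Q=\sqrt2$ and $\theta\sim\sqrt n$. By Jensen's inequality,

$$EV=\sqrt n\,E\min\Big(0,\ \xi_{01}+\frac1n\sum_{i\in I_1}|\xi_{i1}|\Big)\le\sqrt n\,E\min\big(0,\xi_{01}+\sqrt{2/\pi}\big)<-\frac{\sqrt n}{10}.$$

Given $X$ in (5), choose $Y_i=n^{-1}\operatorname{sgn}g_i(X)$ for $i\ne0$. Then $E[Y^Tg(X)]=\sqrt{2/\pi}\sum_k(EX_k^2)^{1/2}$. Each $h_k(Y)$ is centered normal with variance at most $1+1/n\le5/4$. As $X_k\ge0$, it follows that $E[X_kh_k(Y)]\ge-\sqrt{5/8}\,(EX_k^2)^{1/2}$. Since $5/8<2/\pi$, we conclude that $\nu\ge0$, and so $|EV-\nu|>\sqrt n/10$.

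For independent errors the equivalent takes a more explicit form.

**Corollary 1.** In Theorem 1, suppose that the errors are independent with variances $\sigma_{ik}^2$. Let $g_i,h_k$ be independent standard normal variables on $\Omega$, independent of $\zeta$. Put

$$\alpha_i(X)=\Big(\sum_k\sigma_{ik}^2EX_k^2\Big)^{1/2},\qquad\beta_k(Y)=\Big(\sum_i\sigma_{ik}^2EY_i^2\Big)^{1/2},$$

$$\tilde\nu=\inf_X\sup_YE\Big[\psi(X,Y)+\sum_i\alpha_i(X)g_iY_i+\sum_k\beta_k(Y)h_kX_k\Big]. \tag{30}$$

Then $|EV-\tilde\nu|\le4r_Pr_Q\,v\,d^{1/3}$.

**Proof of Corollary 1.** Take $r_P=r_Q=1$. Build $h$ in (4) from a second, independent sequence of matrices. Then (11) holds with $S$ replaced by its block diagonal part $S_0(M)=\frac12(S(M)+JS(M)J)$. The map $S_0$ also satisfies (8) and the bound in (27). So Lemma 2 holds with $S_0$, by the same proof.

The proof of Theorem 1 then applies, except that (26) gains the term $\frac12\operatorname{tr}(\chi[S(\Sigma)-S_0(\Sigma)])$. The off-diagonal blocks of $S(\Sigma)$ have entries $\sigma_{ik}^2E[X_kY_i]$, so this term is at most $\sqrt{d/2}\,v^2/\varepsilon$ in absolute value. With $\varepsilon=2vd^{1/3}$, we find that $EV$ is within $4vd^{1/3}$ of the value of the modified game (5).

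It remains to identify that value with $\tilde\nu$. For arbitrary $\varepsilon,\eta>0$, take a solution of (13) with $S_0$ and $t=0$. The matrices $S_0(\Sigma)$ and $\Lambda=S_0(\chi)$ are diagonal. So $u$ may be realized with coordinates $\beta_k(Y)h_k$ and $\alpha_i(X)g_i$, where $(X,Y)=Z$. Integration by parts gives $E[g_iY_i]=\alpha_i(X)\chi_{n+i,n+i}$, and $\chi_{n+i,n+i}\ge0$. By the Cauchy–Schwarz inequality, every $X'$ satisfies

$$\sum_i\alpha_i(X')E[g_iY_i]\ge\sum_{i,k}\chi_{n+i,n+i}\,\sigma_{ik}^2E[X_kX'_k]=\sum_k\Lambda_{kk}E[X_kX_k'],$$

with equality for $X'=X$. The analogous inequality for $Y'$ has the opposite direction, because $\chi_{kk}\le0$ for $k\le n$.

Since $Z=z(\eta\zeta+u+\Lambda Z,0)$, it follows that $Z$ is a saddle point of (30) with $\psi$ replaced by $\psi_\varepsilon+\eta\zeta^Tz$. Its value is $E[\psi_\varepsilon(Z)+(\eta\zeta+u)^TZ]$, which is also the value of the modified $\mathcal L_0$. Let $\varepsilon,\eta\to0$. ∎

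For equal variances, (30) is the auxiliary problem of the convex Gaussian min–max theorem, with Euclidean norms replaced by $L^2$ norms. For any variances, if $P,Q$ are boxes and $\psi$ is a sum of functions of single coordinates, the equations (13) for $S_0$ and $t=0$ reduce to $2d$ scalar equations with one-dimensional integrals.

Under strong convexity, the equivalent also describes the optimal solution.

**Corollary 2.** In Theorem 1, let $r_P=r_Q=1$ and let $\psi$ be $\varepsilon$-strong. Then (5) has a unique saddle point $Z$, and the saddle point $z^*$ of (3) satisfies

$$|E\phi(z^*)-E\phi(Z)|\le31\,(\theta/\varepsilon)^{3/2}$$

for every $C^2$ function $\phi$ with $|\nabla\phi|\le1$ and $\|\nabla^2\phi\|\le1$.

**Proof of Corollary 2.** Use $\psi$ itself in place of $\psi_\varepsilon$. Then (29) gives $|EV-\nu|\le3\theta^3/\varepsilon^2$. By (7), the saddle points of $\mathcal L_0$ converge in $L^2$ as $\eta\to0$, and the limit is the unique saddle point of (5).

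For $0<b\le\varepsilon/2$, the same applies to $\psi+b\phi$, which is $\varepsilon/2$-strong. By (7), this perturbation changes $V$ by $b\phi(z^*)$ and $\nu$ by $bE\phi(Z)$, each up to $b^2/(2\varepsilon)$. Hence

$$b\,|E\phi(z^*)-E\phi(Z)|\le b^2/\varepsilon+15\,\theta^3/\varepsilon^2.$$

If $\theta\le\varepsilon$, take $b=\frac\varepsilon2(\theta/\varepsilon)^{3/2}$. If $\theta>\varepsilon$, the claim holds because $P\times Q$ has diameter at most $2\sqrt2$. ∎

We return to problem (1). Condition (iii) of Lemma 5 is the condition on the optimal solutions used in [12, 18].

**Theorem 2.** Assume (2), $\mu^{(0)}\le L$, and conditions (i)–(iii) of Lemma 5: bounded means, Gaussian errors with bounded $v$ and nondegenerate rows and columns, and spread-out optimal strategies. Fix $\kappa\ge\kappa_0$, and let $\nu$ be the deterministic equivalent for

$$\psi=y^TA^{(0)}x,\qquad P=\{x\in\Delta_n:|x|\le\kappa/\sqrt n\},\qquad Q=\{y\in\Delta_m:|y|\le\kappa/\sqrt n\}.$$

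Then, for large $n$, we have $\nu>0$ and

$$\Pr\big(|\mu-1/\nu|>Cn^{-2/3}\big)\le Ce^{-cn^{2/3}}, \tag{31}$$

where $C,c$ depend only on $\alpha,\beta,L,\kappa$. In particular, however the programs of different sizes are coupled,

$$\sqrt n\,(\mu-\mu^{(0)})-\sqrt n\,(1/\nu-\mu^{(0)})\to0\qquad a.s.$$

**Proof of Theorem 2.** On the event of Lemma 5, the game $A$ has a saddle point in $P\times Q$, so $\operatorname{val}(A)=V$. On the same event, for large $n$,

$$\operatorname{val}(A)\ge1/L-\kappa_0/\sqrt n\ge1/(2L),$$

and hence $\mu=1/V$. Apply (24) with $r_Pr_Q=\kappa^2/n$ and $\tau=n^{1/3}$. It gives $|V-\nu|\le Cn^{-2/3}$ outside an event of probability $2e^{-n^{2/3}/2}$. Thus $\nu\ge1/(3L)$ for large $n$, and (31) follows by taking reciprocals.

For each $n$, at most $\beta n$ values of $m$ satisfy (2). The bounds (31) are therefore summable over $(m,n)$, and the Borel–Cantelli lemma completes the proof. ∎

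The deterministic term $\sqrt n\,(1/\nu-\mu^{(0)})$ is bounded, by Lemma 5. It does not tend to zero in general, as the case $m=2n$ of [11] shows. We do not claim that the exponent $2/3$ in (31) is optimal.

Finally we remove the Gaussian assumption, at the price of bounds on the coordinates.

**Theorem 3.** Let $m,n\to\infty$ subject to (2). For each size, let the $N=mn$ errors be centered and jointly NA. Suppose that all their squares are uniformly integrable and that their covariances satisfy (20). Let

$$P\subset[-p,p]^n,\qquad Q\subset[-q,q]^m$$

be compact convex sets, and let $\psi$ be continuous and convex–concave. All of $p,q,P,Q,\psi$ may depend on the size. Then

$$E|V-\nu|=o\big(pq\,n^{3/2}\big). \tag{32}$$

The assumptions on the errors hold for independent centered errors with uniformly integrable squares. They also hold for the $m\times n$ sections of every centered, strictly stationary NA array on $\mathbb Z^2$ with finite variance.

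**Proof of Theorem 3.** Rescale so that $p=n^{-1/2}$ and $q=m^{-1/2}$. Then $P,Q$ lie in the unit balls, and we must show that $E|V-\nu|=o(\sqrt d)$.

Let $\Xi'$ be centered Gaussian with the covariances of $\Xi$. By (18), $v$ is bounded. Theorem 1 therefore gives

$$E|V(\Xi')-\nu|=O(d^{1/3}). \tag{33}$$

Fix $\eta>0$ and put $\varepsilon=\eta\sqrt d$. Lemma 3 applies with $\ell\le C/\sqrt d$. Its function $G$ is within $\varepsilon/2+\eta\sqrt{2d}<2\eta\sqrt d$ of $V$, uniformly in the matrix. After a slight mollification in the matrix variable, $G$ is smooth, still satisfies $|G-V|\le2\eta\sqrt d$, and obeys the same bounds on directional derivatives. By polarization, the partial derivatives of $G/\sqrt d$ of orders one, two and three are

$$O(d^{-3/2}),\qquad O(d^{-2}),\qquad O(d^{-5/2}),$$

with constants that depend on $\eta$.

Since $N$ is of order $d^2$, the function

$$\Phi=\big(\eta^2+(G-\nu)^2/d\big)^{1/2}$$

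satisfies the assumptions of Lemma 4. It differs from $|V-\nu|/\sqrt d$ by at most $3\eta$. Lemma 4 and (33) now give

$$\limsup E|V(\Xi)-\nu|/\sqrt d\le6\eta .$$

As $\eta$ is arbitrary, (32) follows.

For independent errors, the average in (20) is at most $\delta$. For a stationary NA array with covariance function $c(j)$, $j\in\mathbb Z^2$, apply (18) with unit weights on growing squares. This gives $\sum_j|c(j)|\le2c(0)$. The average in (20) is then at most $\sum_{j:\,|c(j)|\le\delta}|c(j)|$, which tends to zero with $\delta$. The squares are uniformly integrable because they have a common integrable law. ∎

For example, take any mean matrix $A^{(0)}$ and restrict the strategies of the game $A$ by $x_k\le L/n$ and $y_i\le L/m$, with $L\ge1$. Theorem 3 says that the means and covariances determine the value up to $o(n^{-1/2})$. Some restriction on the coordinates is necessary. If $P=\{e_1\}$, $Q=[-m^{-1/2},m^{-1/2}]^m$ and $\psi=0$, then $V=m^{-1/2}\sum_i|\xi_{i1}|$, whose leading term is not determined by the covariances.
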